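# More Good Input Combinations Can Make Learning Harder: Cells and Averages in Large Random Technologies

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer chooses one of $n$ levels for each of two inputs. She can pay to observe the output of a combination (a cell) or the mean output of one level of one input (an average). I ask how the value of this problem depends on the number $m$ of productive combinations. Output is binary, the productive cells are placed uniformly at random, the two observation costs are of the same order, and $1\ll m\ll n^2$. I determine the value up to $o(1)$ as $n\to\infty$ throughout this range. It is not monotone in $m$. The number of observations needed falls to order $n^{2/3}$ at $m\asymp n^{2/3}$, rises to order $n/\ln n$ at $m\asymp n\ln n$, and then falls again. Making more cells productive can therefore take the producer's net payoff from almost 1 to almost 0. For any fixed number of inputs, $1\ll m\le n^{1-\varepsilon}$ and arbitrary costs, I also find the order of the cost threshold for profitable learning.

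## 1 Introduction

A farmer looking for a seed and a pesticide that work together can test pairs one at a time. She can also ask how a seed, or a pesticide, performs on average. Ghosh, in *Multidimensional and Selective Learning*, models these options as costly observations of the cells and the row and column averages of an unknown payoff matrix. That paper studies which kind of observation to choose at a given belief.

This paper asks whether a better technology is easier to learn. Suppose exactly $m$ of the $n^2$ combinations are productive and all placements are equally likely. This is the prior in Ghosh's comparative statics examples, and the priors in that paper's experiment are mixtures of it. Raising $m$ amounts to turning randomly chosen bad cells into good ones, so no combination becomes worse. A decision maker (DM) who can observe only cells always gains.

A DM who can also observe averages may lose almost everything. Averages show which rows and columns contain good cells, but they do not show which row goes with which column. A single good cell is identified by its row and column, whereas $m$ good cells in distinct rows and columns can be matched in $m!$ ways. More good cells make promising levels easier to find and harder to pair.

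I solve this trade-off for large $n$, with exact leading constants and against all sequential strategies. With equal costs and $1\ll m\ll n^{3/4}$, the DM needs about
$$n\sqrt{\pi/m}+m$$
observations. The first term pays for finding promising levels and the second for pairing them. Beyond $n^{3/4}$ she can exploit rows and columns with several good cells, and the requirement passes through the plateaus $m/2,\ m/4,\ m/6,\ m/9,\dots$. It peaks at about $0.324\,n/\ln n$. Once $m\gg n\ln n$, averages no longer help and it is $n^2/m$.

As a result, at fixed costs learning can be unprofitable, then profitable, then unprofitable, and then profitable again as the technology improves.

Section 2 sets up the model and Section 3 solves it. Section 4 allows more inputs and arbitrary costs. Sections 5 and 6 give comparative statics and a policy implication, Section 7 discusses related work, and Section 8 concludes. Proofs are in the appendix.

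## 2 Model

### 2.1 Primitives

The technology is a matrix $X\in\{0,1\}^{n\times n}$. Cell $(i,j)$ is *good* if $X_{ij}=1$. The DM eventually chooses one cell, which she need not have observed, and receives its output.

Let $u_i$ and $v_j$ be the row and column sums. Write $M=(u,v)$ for the *margins* and $\Delta$ for the largest sum. The *type* of cell $(i,j)$ is $(u_i,v_j)$.

### 2.2 Information

The prior is uniform on matrices with exactly $m$ good cells. Put $\lambda=m/n$ and $p=m/n^2$.

Observing a cell costs $c_l>0$. Observing an average, which is equivalent to observing $u_i$ or $v_j$, costs $c_a\ge0$. Observations are exact. The DM may make them in any order and stop at any time.

Limits are taken as $n\to\infty$, and $m,c_a,c_l$ may depend on $n$. I write $f\ll g$ for $f/g\to0$ and $f\asymp g$ when both $f/g$ and $g/f$ are bounded. "Whp" means with probability tending to one. Throughout, $1\ll m\ll n^2$.

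## 3 Decision Problem

Let $W\in[0,1]$ be the maximum, over all strategies, of expected output minus expected observation costs.

### 3.1 Learning by cells only

After $s$ bad cells, the next cell is good with probability $m/(n^2-s)$. Finding a good cell takes about $n^2/m$ observations, and the value of learning by cells only is
$$(1-c_ln^2/m)^++o(1).\tag{1}$$

### 3.2 Learning by averages only

The first lemma describes what averages reveal. Call $\{1,\dots,t\}^2$ the *$t$-corner*. Call $M$ *$(t,\eta)$-regular* if each of $\Delta^2$, $\sum_{i\le t}u_i$ and $\sum_{j\le t}v_j$ is at most $\eta m$.

**Lemma 1.** *Condition on $M$ and on all cells of a set $Z$ being bad, an event of positive probability. Let $h$ be the conditional probability that a cell $(i,j)\notin Z$ is good.*

1. *Put $z=\sum_{j':(i,j')\in Z}v_{j'}+\sum_{i':(i',j)\in Z}u_{i'}$. If $m>2\Delta^2+z$, then $h\le u_iv_j/(m-2\Delta^2-z)$.*
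2. *If $M$ is $(t,\eta)$-regular, $\eta\le1/12$, and $Z\cup\{(i,j)\}$ lies in the $t$-corner, then*
$$(1-6\eta)\frac{u_iv_j}{m}\le h\le(1+6\eta)\frac{u_iv_j}{m}.$$

The denominator $m$ is the source of the difficulty: a given pair of averages says less about their common cell when there are more good cells elsewhere. The appendix shows that $\Delta^2=o(m)$ whp. Part 1 with $Z=\emptyset$ then shows that observing only averages, which Ghosh calls selective learning, earns $o(1)$ even when averages are free.

### 3.3 Both types of learning

By Lemma 1, the DM must try about $m/(kl)$ cells of type $(k,l)$ to find a good one. When $\lambda$ is small, such cells have frequency of order $\lambda^{k+l}$. Among types with $k+l=K$, the best product $kl$ is
$$D_K=\lfloor K^2/4\rfloor .$$
Locating order $m$ cells of these types takes order $\sqrt{m/\lambda^K}$ averages.

Let $\alpha$ be the cost of $\sqrt{m/\lambda^K}$ averages and $\beta$ the cost of $m$ cells. When they are comparable, the DM must decide which cells to try while she collects more averages. Her problem leads to the equation
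$$V'(x)=\frac x2f(V(x))-\alpha,\qquad f(V)=\sum_{\substack{k+l=K\\k,l\ge1}}\frac{(klV-\beta)^+}{k!\,l!}.\tag{2}$$
Here $x$ is the scaled number of averages observed and $V(x)$ is the expected remaining cost. A cell of type $(k,l)$ is worth trying when $klV(x)>\beta$.

**Lemma 2.** *Let $K\ge2$ and $\alpha,\beta>0$, also allowing $\beta=0$ if $K=2$. Equation (2) has a unique bounded solution on $[0,\infty)$. It satisfies $V'<0$ and $V(x)\to\beta/D_K$. The function $\Psi_K(\alpha,\beta)=V(0)$ is continuous and homogeneous of degree one. In particular,*
$$\Psi_2=\beta+\alpha\sqrt\pi,\qquad \Psi_3=\beta/2+\alpha\sqrt{\pi/2}.$$

### 3.4 Full model

For $x\ge\lambda$ put $I(x)=x\ln(x/\lambda)-x+\lambda$. Let $\kappa>\lambda$ solve $I(\kappa)=\frac12\ln n$. Roughly, $\kappa$ is the sum reached by the best $\sqrt n$ rows.

**Theorem 1.** *Let $1\ll m\ll n^2$ and $c_a\asymp c_l$. Then*
$$W=(1-C)^++o(1),$$
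*where $C$ is given below and $K\ge3$ is a fixed integer.*

| Case | Range of $m$ | $C$ |
|---|---|---|
| (a) | $m\ll n^{3/4}$ | $c_an\sqrt{\pi/m}+c_lm$ |
| (b) | $n^{K/(K+1)}\ll m\ll n^{(K+1)/(K+2)}$ | $c_lm/D_K$ |
| (c) | $m\asymp n^{K/(K+1)}$ | $\min\{c_lm/D_{K-1},\ \Psi_K(c_a\sqrt{m/\lambda^K},\,c_lm)\}$ |
| (d) | $m\ge n^{1-o(1)}$ | $c_lm/\kappa^2$ |

*In case (d) the conclusion holds whenever $0\le c_a=O(c_l)$.*

The cases are exhaustive, in that every sequence with $1\ll m\ll n^2$ has a subsequence in one of them.

In case (a), the DM observes rows and columns alternately and tries each cell of type $(1,1)$ as it appears. As in the birthday problem, the observed block contains a good cell after order $n/\sqrt m$ averages. In cases (b) and (d), she spends a negligible amount on averages and then tries the intersections of the best rows and columns found. Case (c) joins neighbouring plateaus.

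The main work is to show that no adaptive strategy does better. By symmetry, a strategy with $t$ observations can be confined to the $t$-corner. That corner is unlikely to contain a good cell of a rarer type than those used above, and Lemma 1 bounds the chance of success at every other cell.

### 3.5 Discussion of assumptions

The results are asymptotic and give no numerical prediction for Ghosh's $9\times9$ experiment. The strategies are shown to be optimal up to $o(1)$, and I do not characterize exactly optimal ones. The uniform prior is also a real restriction: the results do not cover improvements known to be concentrated in particular rows or columns. The proofs use Ghosh's model but none of that paper's theorems.

## 4 Extension: More Inputs and Arbitrary Costs

Now let there be $d$ inputs with $n$ levels each, and $m$ uniformly placed good cells among the $n^d$. An average gives the mean output at one level of one input. Put $a_0=0$ and
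$$a_k=n\,m^{-1/k}\quad(1\le k\le d),\qquad b_k=n^{d-k}m^{k-1}\quad(0\le k\le d).$$

**Theorem 2.** *Fix $d\ge2$ and $\varepsilon>0$, and let $1\ll m\le n^{1-\varepsilon}$. For any costs $c_a\ge0$ and $c_l>0$, put*
$$\Gamma=\min_{0\le k\le d}\,(c_aa_k+c_lb_k).$$
*If $\Gamma\to0$, then $W\to1$. If $\Gamma\to\infty$, then $W\to0$.*

The $k$th term is the order of the cost of studying averages of $k$ inputs and leaving the others to trial and error. Studying one more input requires more averages, but divides the number of cells to try by $n/m$. For $0<k<d$, the $k$th term is the only affordable one when $a_k\ll1/c_a\ll a_{k+1}$ and $b_k\ll1/c_l\ll b_{k-1}$. Attending to only some inputs can thus be asymptotically optimal even though all inputs are alike.

With equal costs the required number of observations has order $nm^{-1/d}+m^{d-1}$. For three inputs this falls to $n^{6/7}$ at $m\asymp n^{3/7}$ and rises to $n^{2-2\varepsilon}$ at $m\asymp n^{1-\varepsilon}$, for small $\varepsilon$.

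## 5 Comparative Statics

Return to two inputs with $c_a=c_l=c$, and write $C=cN$. Theorem 1 gives these values.

| $m$ | $N$, to leading order |
|---|---|
| $n^{1/2}$ | $\sqrt\pi\,n^{3/4}$ |
| $(\pi/4)^{1/3}n^{2/3}$ | $3(\pi/4)^{1/3}n^{2/3}$ |
| $n^{0.78}$ | $\frac12n^{0.78}$ |
| $n$ | $4n(\ln\ln n/\ln n)^2$ |
| $n^{4/3}$ | $n^{2/3}$ |

A technology with $n^{2/3}$ good cells is as easy to learn, up to a constant, as one with $n^{4/3}$. Every intermediate power of $n$ is harder.

**Corollary 1.** *Let $c_a=c_l=c$.*

1. *Fix $\gamma\in(2/3,1)$ and $\theta\in(0,2)$, and let $c=n^{-\gamma}$ and $m=\lfloor n^\theta\rfloor$. Then*
$$W\to\begin{cases}0&\text{if }\theta<2-2\gamma,\\1&\text{if }2-2\gamma<\theta<\gamma,\\0&\text{if }\gamma<\theta<2-\gamma,\\1&\text{if }\theta>2-\gamma.\end{cases}$$
2. *Let $\rho_*\approx4.92$ be the root above 1 of $\rho\ln\rho=2(\rho-1)$. For $n^{2/3}\le m\ll n^2$,*
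$$N\le\Big(\frac{2(\rho_*-1)}{\rho_*^2}+o(1)\Big)\frac n{\ln n}\approx0.324\,\frac n{\ln n},$$
*with equality when $m\sim n\ln n/(2\rho_*-2)$.*

For example, let $c=n^{-0.8}$. With $n^{0.7}$ good cells the DM nets almost 1. If further random cells become good until there are $n$, she nets almost 0. The original good cells are all still there, but the averages no longer single out their rows and columns.

## 6 Policy Implication

An extension service can subsidize either kind of information.

**Corollary 2.** *Let $m$ be in one of the cases of Theorem 1.*

1. *If $m\ll n\ln n$, there are costs $c_a=c_l$ at which $W\to1$, while either kind of observation alone has value $o(1)$.*
2. *If $m\ge n^{1-o(1)}$ and $c_a=O(c_l)$, making all averages free raises $W$ by only $o(1)$.*

Both parts apply when $m\asymp n$. Access to averages can then be essential, yet subsidizing them achieves almost nothing, because they are a vanishing share of the cost. A producer who finds such a technology too expensive to learn needs cheaper trials of combinations.

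## 7 Literature

The model is due to Ghosh, who also sorts $3\times3$ technologies into good, bad and medium states and argues that selective learning is costly in the medium ones. That is the closest antecedent of my question. Theorem 1 concerns instead the value when both instruments are used optimally. I know of no earlier determination of this value for large $n$.

Schwartzstein (2014) and Hanna, Mullainathan and Schwartzstein (2014) study learners who neglect some dimensions of a problem. Laajaj and Macours (2024) give field evidence on learning about input combinations. In Theorem 2 the DM knows that every input matters, and neglect comes from costs alone.

The rule behind equation (2) is a reservation value rule in the tradition of Weitzman (1979). Greminger (2019) adds costly discovery of alternatives, and Zhang (2026) studies inspection along a tree. Here each cell belongs to both a row and a column, so the number of discovered cells grows quadratically in the number of averages. Auster and Che (2026) obtain choice overload when a regret-minimizing searcher is given more options. In this paper the DM is Bayesian, the options are fixed, and only their quality rises.

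In graph terms, the DM seeks an edge of a random bipartite graph using degree and pair queries. Search in random graphs with pair queries alone is studied by Ferber et al. (2017) and Alweiss et al. (2019). Kupfer and Nisan (2022) find an edge using subset queries. The scale $n/\sqrt m$ appears in edge sampling (Eden and Rosenbaum, 2017), where neighbour queries remove the pairing problem. Beretta, Chakrabarty and Seshadhri (2025) use both the birthday step and pair queries between degree classes to estimate the average degree. Row and column pools are also used in group testing (Phatarfod and Sudbury, 1994), where the aim is to classify every item.

Lemma 1 is a bipartite variant of known switching estimates; see McKay (1981) and Gao and Ohapkin (2020). I claim no novelty for its method.

## 8 Conclusion

For a large binary technology with uniformly placed good cells and comparable observation costs, Theorem 1 gives the value of learning up to a vanishing error. More good cells make promising input levels easier to find, but they weaken what averages say about combinations. Between $n^{2/3}$ and roughly $n\ln n$ good cells the second effect dominates, and it can erase the producer's entire gain from the technology.

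## A Appendix: proofs

### A.1 Preliminary estimates

Any $r$ specified cells are all good with probability at most $p^r$. Hence the number $Y$ of good cells among $q$ specified cells satisfies $P(Y\ge r)\le(qp)^r$ and, for $w\ge1$,
$$Ew^Y=\sum_rE\binom Yr(w-1)^r\le e^{qp(w-1)}.$$
Both bounds gain a factor $p$ when restricted to the event that one further specified cell is good. For integers $r\ge0$ and real $x\ge\lambda$, taking $w=x/\lambda$ gives
$$P(u_i\ge r)\le\lambda^r,\qquad P(u_i\ge x)\le e^{-I(x)},\tag{3}$$
$$P(X_{ij}=1,\ u_i+v_j\ge r+2)\le p(2\lambda)^r,\tag{4}$$
$$P(X_{ij}=1,\ u_i+v_j\ge2x+2)\le p\,e^{-2I(x)}.\tag{5}$$
The function $I(x)/x$ is increasing. Also $I(x)\le(x-\lambda)^2/\lambda$, and $I(x)\ge x$ for $x\ge e^2\lambda$.

**Regularity.** By (3), whp $\Delta\le2$ if $m\le\sqrt n$, and $\Delta\le\max(e^2\lambda,2\ln n)$ otherwise. Thus $\Delta^2=o(m)$ whp. Also $E\sum_{i\le t}u_i=mt/n$. By Markov's inequality, if $t=o(n)$ then $M$ is whp $(t,\eta)$-regular for some $\eta\to0$.

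**Independence.** I use the following result of Diaconis and Freedman (1980). For an urn of $N$ balls in two colours, the laws of $q$ draws with and without replacement differ by at most $4q/N$ on any event. So for $t=o(n)$, events about the first $t$ rows and columns may be evaluated, up to $o(1)$, as if cells were independent Bernoulli($p$) variables.

**The size of $\kappa$.** Consider case (d). If $\kappa$ were bounded along a subsequence, then $I(\kappa)\le\kappa\ln(\kappa/\lambda)=o(\ln n)$, a contradiction. So $\kappa\to\infty$. Since $\lambda<\kappa\le\max(e^2\lambda,\ln n)$, we have $1\ll m/\kappa^2\ll n$. If $\lambda\gg\ln n$, then $I(\kappa)/\lambda\to0$ and hence $\kappa\sim\lambda$.

### A.2 Proof of Lemma 1

Let $\Omega_b$ be the set of matrices with margins $M$ that vanish on $Z$ and have entry $b$ at $(i,j)$. A *switch* of $X\in\Omega_1$ selects a good cell $(i',j')$ such that $(i,j')$ and $(i',j)$ are bad and outside $Z$. It moves the ones at $(i,j),(i',j')$ to $(i,j'),(i',j)$. The result lies in $\Omega_0$.

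**Part 1.** At most $2\Delta^2$ of the $m$ good cells are excluded because $(i,j')$ or $(i',j)$ is good. At most $z$ are excluded because of $Z$. Each matrix in $\Omega_0$ results from at most $u_iv_j$ switches. Therefore $(m-2\Delta^2-z)|\Omega_1|\le u_iv_j|\Omega_0|$, which gives the bound.

**Part 2.** Here $z\le2\eta m$. Part 1 gives the upper bound, and also $h\le2\eta$, so $\Omega_0$ is nonempty.

Take $Y$ uniform on $\Omega_0$. There are $u_iv_j$ pairs $(i',j')$ with $Y_{ij'}=Y_{i'j}=1$. Each reverses a switch unless $(i',j')\in Z$ or $Y_{i'j'}=1$.

The first exception requires $j'\le t$. By part 1 applied to $Z\cup\{(i,j)\}$, the expected number of ones of $Y$ in row $i$ and the first $t$ columns is at most
$$\sum_{j'\le t}\frac{u_iv_{j'}}{(1-4\eta)m}\le2\eta u_i.$$
This exception thus removes at most $2\eta u_iv_j$ pairs in expectation.

For the second exception, fix $(i',j')\notin Z$, condition on $Y_{ij'}=Y_{i'j}=1$, and delete these two ones. The result is uniform among matrices with the reduced margins that vanish on $Z\cup\{(i,j),(i,j'),(i',j)\}$. For the cell $(i',j')$ we still have $z\le2\eta m$. Since $\eta m\ge1$, part 1 bounds its probability of being good by $\Delta^2/(m-2-4\eta m)\le2\eta$.

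There are therefore at least $(1-4\eta)u_iv_j|\Omega_0|$ switches, and there are at most $m|\Omega_1|$. Hence
$$h=(1-h)\frac{|\Omega_1|}{|\Omega_0|}\ge(1-2\eta)(1-4\eta)\frac{u_iv_j}m\ge(1-6\eta)\frac{u_iv_j}m.\qquad\square$$

### A.3 Proof of Lemma 2

Put $b=\beta/D_K$. The function $f$ is convex, Lipschitz and zero on $(-\infty,b]$. On an interval to the right of $b$ it equals $g(V-b)$ for some $g>0$. So for large $x$,
$$V(x)=b+\alpha\int_0^\infty e^{-g(y^2+2xy)/4}\,dy\tag{6}$$
solves (2), with $V'<0$ and $V\to b$. Extend this solution back to $0$, which is possible because $f$ is Lipschitz.

Suppose $V'$ has a zero, and let $x_0$ be the largest. Then $f(V(x_0))>0$, and (2) gives $V'(x)=\frac12(x-x_0)f(V(x_0))+o(x-x_0)$. This is positive just to the right of $x_0$, a contradiction. Thus $V'<0$ everywhere.

The gap between two distinct solutions never shrinks, since $f$ is nondecreasing. A solution above $V$ has a gap $\delta$ with $\delta'\ge gx\delta/2$, so it is unbounded. A solution below $V$ eventually lies below $b$ and then has slope $-\alpha$ forever. This proves uniqueness, and homogeneity follows by scaling.

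Continuity follows from (6) and continuous dependence on a bounded interval. For $K=2$ and $K=3$, formula (6) holds for all $x\ge0$, with $g=1$ and $g=2$ respectively. $\square$

### A.4 Proof of Theorem 1

**Step 1: Reductions.** By passing to subsequences, assume that $C\to C_*\in[0,\infty]$ and that one of three regimes holds.

- *Plateau:* $m\lambda^K\to\infty$ and $m\lambda^{K+1}\to0$ for some $K\ge2$. This is case (b), or case (a) with $m\gg n^{2/3}$. Here $C\sim c_lm/D_K$.
- *Critical:* case (c), or $m=O(n^{2/3})$, for which set $K=2$.
- *Dense:* case (d).

It suffices to treat $0<C_*<\infty$. Indeed, $W$ is nonincreasing in the costs and $C$ is homogeneous in them. For $C_*=\infty$, scale both costs down until $C=1$. For $C_*=0$, scale them up until $C$ is an arbitrarily small constant. We may therefore assume $1\ll1/c_l\ll n$.

For the upper bound on $W$, take a deterministic optimal strategy that never repeats an observation. Its expected cost is at most 1. Make it observe its final choice, at an extra cost of at most $c_l=o(1)$, and stop at the first good cell observed. Call that event $S$.

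Fix $L$ and put $t=\lceil L/c_l\rceil$. Stop the strategy after $t$ observations; in the dense regime, reveal $M$ for free and stop after $t$ cells. By Markov's inequality this reduces $P(S)$ by $O(1/L)$. It is then enough to prove that all such truncated strategies satisfy
$$E[\text{cost}]\ge C_*P(S)-o(1),\tag{7}$$
since (7) gives $W\le(1-C_*)^++O(1/L)+o(1)$.

After any history, the posterior is invariant under permutations of the rows not yet involved in an observation, and likewise of the columns. Outside the dense regime we may thus assume that new rows and new columns are introduced in increasing order. The strategy then stays in the $t$-corner.

Given $M$, define the *plan* as the sequence of observations made when averages are answered according to $M$ and every cell is answered "bad". Strategies stop at impossible histories. The actual run follows the plan until it meets a good cell.

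Let $h_s$ be the probability of success at step $s$, given $M$ and no earlier success, with $h_s=0$ for an average. Put $G_s=\prod_{r\le s}(1-h_r)$. Step $s$ is reached with conditional probability $G_{s-1}$, and $P(S\mid M)=\sum_sG_{s-1}h_s$.

In the plateau and critical regimes, call a cell *heavy* if $u_i+v_j>K$. By (4), the probability that the $t$-corner contains a good heavy cell is at most
$$t^2p(2\lambda)^{K-1}=o(1).\tag{8}$$
On a plateau $t\asymp m$, and the left side is $O(m\lambda^{K+1})$. In the critical regime $t\asymp\sqrt{m/\lambda^K}$, and it is $O(m/n)$.

**Step 2: Inequality (7) in the plateau and dense regimes.** Let $B$ be the number of cells observed.

On a plateau, with $M$ regular, Lemma 1 gives $h_s\le(1+o(1))D_K/m$ at every cell that is not heavy. Together with (8),
$$P(S)\le(1+o(1))\frac{D_K}mE[B]+o(1),$$
which implies (7).

In the dense regime $I(3\kappa)\ge\frac32\ln n$, so $\Delta\le3\kappa$ whp by (3). Since $t\asymp m/\kappa^2$, we then have $2\Delta^2+t\Delta=o(m)$. Part 1 of Lemma 1 gives $h_s\le(1+o(1))u_iv_j/m$ at every planned cell.

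Fix $\varepsilon>0$. By (5), the expected number of good cells with $u_i+v_j\ge2(1+\varepsilon)\kappa+2$ is at most $me^{-2I((1+\varepsilon)\kappa)}$. If $\lambda\le\ln^2n$, this is at most $\lambda n^{-\varepsilon}$. Otherwise $I((1+\varepsilon)\kappa)\ge I((1+\varepsilon)\lambda)\gg\ln n$. In both cases the expectation is $o(1)$.

Every other cell has $u_iv_j\le((1+\varepsilon)\kappa+1)^2$. Hence
$$P(S)\le\big((1+\varepsilon)^2+o(1)\big)\frac{\kappa^2}mE[B]+o(1).$$
Letting $\varepsilon\to0$ gives (7).

**Step 3: Strategies for the plateau and dense regimes.** Observe the first $s=o(n)$ row averages and the first $s$ column averages. Let $R$ be the observed rows with sum at least $k$, and $Q$ the observed columns with sum at least $l$. Try cells of $R\times Q$ until one is good, up to a limit of $Lm/(kl)$ cells.

Suppose that $sc_a\to0$, that $c_lm/(kl)$ is bounded, and that $|R||Q|kl/m\to\infty$ in probability. For regular $M$, Lemma 1 shows that each trial succeeds with probability at least $(1-o(1))kl/m$. The value of the strategy is therefore at least
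$$1-e^{-L}-\frac{c_lm}{kl}-o(1).\tag{9}$$

On a plateau take $k=\lfloor K/2\rfloor$, $l=\lceil K/2\rceil$, $\omega=(m\lambda^K)^{1/3}$ and $s=\lceil m/\omega\rceil$. Under independence, $|R|$ and $|Q|$ are binomial with means of order $s\lambda^k$ and $s\lambda^l$. Both tend to infinity, and $s^2\lambda^K/m\ge\omega\to\infty$. Also $sc_a\to0$. So (9) applies with $kl=D_K$. This construction needs only $\lambda\to0$, $m\lambda^K\to\infty$ and $c_a\asymp c_l=O(1/m)$.

In the dense regime with $\lambda\gg\ln n$, trying cells until one is good costs at most $c_l/p\sim C$ in expectation.

It remains, along a subsequence, to treat the dense regime with $\lambda=O(\ln n)$. Fix $\varepsilon\in(0,1)$, let $I(\kappa')=\frac{1-\varepsilon}2\ln n$, and take $k=l=\lfloor\kappa'\rfloor$. Since $I(x)/x$ is increasing, $\kappa'\ge(1-\varepsilon)\kappa\to\infty$. The bound $I(x)\le(x-\lambda)^2/\lambda$ then rules out $\kappa'\le\lambda+1$ for large $n$, so $k\ge\lambda$.

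As $k=O(\ln n)$, Stirling's formula gives
$$P(\mathrm{Bin}(n,p)=k)\sim\frac{e^{-I(k)}}{\sqrt{2\pi k}}\ge n^{-(1-\varepsilon)/2-o(1)}.$$
Take $s=\lceil n^{1-\varepsilon/4}\rceil$. Then $sc_a\to0$, because $c_a=O(\kappa^2/m)\le n^{-1+o(1)}$. Whp $|R|,|Q|\ge n^{1/2+\varepsilon/4-o(1)}$, so (9) applies. Letting $L\to\infty$ and $\varepsilon\to0$ gives $W\ge1-C_*-o(1)$.

**Step 4: Inequality (7) in the critical regime.** Put $a=\sqrt{m/\lambda^K}$. Along a subsequence, $c_aa\to\alpha\in(0,\infty)$ and $c_lm\to\beta<\infty$, with $\beta>0$ if $K\ge3$. Let $V$ be as in Lemma 2. Put $U=V$ if $K=2$, and $U=\min\{V,\beta/D_{K-1}\}$ otherwise. Then $U(0)=C_*$, the function $U$ is nonincreasing, and almost everywhere
$$U'\ge V'=\tfrac x2f(V)-\alpha\ge\tfrac x2f(U)-\alpha.\tag{10}$$

*Removing blind trials.* Call a cell observation *blind* if its row average or its column average has not yet been observed. Suppose that after a history $H$ the strategy tries $(i,j)$ without having observed $v_j$. At least $n-t$ other columns $j'$ are untouched. For each, exchanging the entries at $(i,j)$ and $(i,j')$ preserves the prior, $H$ and $u_i$. Hence
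$$P(X_{ij}=1,\ u_i\le K+1\mid H)\le\frac{K+1}{n-t}.$$
The case of an unobserved row is symmetric. By (3), $\Delta\le K+1$ whp. So the probability that some blind trial succeeds is $o(1)$.

Replace each blind trial by the assumed answer "bad", without making it. Costs are bounded, so this lowers $P(S)$ by at most $o(1)$ and raises expected cost by at most $o(1)$. It suffices to prove (7) for the new strategy. After relabelling, it observes row averages in the order $1,2,\dots$, does the same for columns, and tries only cells in the block they span.

*Counting cells.* Let $R_k(i)$ be the number of the first $i$ rows with sum exactly $k$, and define $Q_l(j)$ likewise for columns. For $1\le k\le K-1$ we have $a\lambda^k\ge\sqrt{m\lambda^{K-2}}\to\infty$. Under independence a row has sum $k$ with probability $(1+o(1))\lambda^k/k!$. Kolmogorov's maximal inequality gives $R_k(i)=i\lambda^k/k!+o(a\lambda^k)$ whp, uniformly for $i\le t$. Thus whp, for $k,l\ge1$ with $k+l=K$,
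$$\frac{R_k(i)Q_l(j)}m=\frac{ij}{a^2k!\,l!}+o(1)\quad\text{uniformly for }i,j\le t.\tag{11}$$
The same holds with $t$ replaced by any fixed multiple of $a$.

*A potential function.* Fix $\varepsilon>0$ and a regular $M$ satisfying (11). At any point of the plan, let $xa$ be the number of averages observed and $y_{kl}m$ the number of cells of type $(k,l)$ tried. Define
$$\Phi=U(x)-\sum_{\substack{k+l=K\\k,l\ge1}}\Big(\frac{x^2}{4k!\,l!}+\varepsilon-y_{kl}\Big)\big(klU(x)-\beta\big)^+.$$
If $i+j=xa$, then $ij\le x^2a^2/4$. By (11), the first factor in each summand is therefore nonnegative for large $n$. So $\Phi\le U(x)\le C_*$ throughout, and initially $\Phi_0=C_*-O(\varepsilon)$.

Let $q_s=\alpha/a$ if step $s$ is an average and $q_s=\beta/m$ if it is a cell. Its true cost is at least $(1-o(1))q_s$. There are four kinds of step.

- *An average.* Since $U$ is nonincreasing, (10) gives $\partial\Phi/\partial x\ge U'-\frac x2f(U)\ge-\alpha$. So $\Phi_s-\Phi_{s-1}+q_s\ge0$.
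- *A cell of type $(k,l)$ with $k+l=K$ and $k,l\ge1$.* Then $\Phi_s-\Phi_{s-1}+q_s=((klU-\beta)^++\beta)/m\ge klU/m$.
- *Any other cell that is not heavy.* Then $kl\le D_{K-1}$, where $D_1=0$. So $\Phi_s-\Phi_{s-1}+q_s=\beta/m\ge klU/m$.
- *A heavy cell.* Then $\Phi_s-\Phi_{s-1}+q_s\ge0$.

By Lemma 1, $kl/m\ge(1-6\eta)h_s$ at a cell of type $(k,l)$. As $\Phi_s\le U\le C_*$, every step satisfies
$$\Phi_s-\Phi_{s-1}+q_s\ge h_s\Phi_s-C_*h_s\big(6\eta+\mathbf 1\{\text{step }s\text{ is a heavy cell}\}\big).$$
Multiply by $G_{s-1}$ and sum over the $T$ steps of the plan. Using $G_s=G_{s-1}(1-h_s)$,
$$\sum_sG_{s-1}q_s\ge\Phi_0-G_T\Phi_T-6\eta C_*-C_*P(\text{success at a heavy cell}\mid M).$$
Now $\Phi_0-G_T\Phi_T\ge C_*(1-G_T)-O(\varepsilon)$, and $1-G_T=P(S\mid M)$. Average over $M$, apply (8), and let $\varepsilon\to0$. This proves (7).

**Step 5: Strategies for the critical regime.** If $K\ge3$, then $m\lambda^{K-1}\to\infty$. Step 3 with $K-1$ in place of $K$ gives $W\ge1-\beta/D_{K-1}-o(1)$. It remains to attain $1-V(0)$, for every $K\ge2$.

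In round $i$, observe the averages of row $i$ and column $i$, and put $x=2i/a$. Call a type $(k,l)$ *active* if $k+l=K$ and $klV(x)>\beta$. Try every cell of an active type that has just entered the observed block. Stop at a good cell, at $x=L$, or after $KL^2m$ cells. The last limit keeps costs bounded, and by (11) it whp does not bind.

Since $V$ decreases, each type is active on an interval $[0,x_{kl})$, possibly empty or infinite. By (11), whp the number of its cells planned up to time $x$ is
$$m\Big(\frac{\min(x,x_{kl})^2}{4k!\,l!}+o(1)\Big),$$
uniformly for $x\le L$. By Lemma 1, each succeeds with probability $(1+o(1))kl/m$. The probability of no success by time $x$ therefore converges uniformly to the function $G$ defined by
$$G(0)=1,\qquad G'(x)=-G(x)\,\frac x2\sum_{\text{active}}\frac{kl}{k!\,l!}.$$
The expected cost converges to
$$\int_0^LG(x)\Big(\alpha+\frac x2\sum_{\text{active}}\frac\beta{k!\,l!}\Big)dx.$$
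By (2) the integrand is $-(GV)'$, so the integral is at most $V(0)$. Types with $kl=D_K$ are always active, so $G(L)\to0$ as $L\to\infty$. Hence $W\ge1-V(0)-o(1)$.

Together with $W\ge0$, this completes the proof. $\square$

### A.5 Proof of Theorem 2

Draw $m$ independent uniform points from $\{1,\dots,n\}^d$. They are distinct with probability at least $1-m^2/n^d\to1$, and given this they have the law of the prior. So I compute success probabilities, up to $o(1)$, in the model where a cell is good if it holds a point and an average reports the number of points at a level. Note that $b_0\ge\dots\ge b_d\ge m$, and keep $\lambda=m/n$.

**Case 1: $\Gamma\to0$.** Pass to a subsequence on which one index $k$ attains the minimum. If $k=0$, trying cells until one is good has expected cost at most $c_lb_0\to0$.

If $k\ge1$, choose $\omega\to\infty$ with $\omega\le m^{1/d}$ and $\omega^{d+1}\Gamma\to0$. Observe the first $s=\lceil\omega a_k\rceil\le n$ averages of each of the first $k$ inputs. The number of points whose first $k$ coordinates are all at most $s$ is binomial with mean at least $\omega^k$. Whp there is such a point.

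That point lies among the cells whose first $k$ coordinates are observed nonempty levels. The expected number of these cells is at most $(s\lambda)^kn^{d-k}\le(2\omega)^kb_k$. Try them, up to a limit of $\omega(2\omega)^kb_k$ cells. This succeeds whp and always costs $O(\omega^{d+1}\Gamma)=o(1)$.

**Case 2: $\Gamma\to\infty$.** Pass to a subsequence on which every $c_lb_j$ has a limit in $[0,\infty]$. Let $k$ be the largest index with $c_lb_k\to\infty$. It exists because $a_0=0$. If $k<d$, then $c_aa_{k+1}\to\infty$.

Stop an optimal strategy before its cost exceeds $L$, and count its final choice as a trial. This loses at most $1/L$ in success probability. The strategy now tries at most $B=o(b_k)$ cells. If $k<d$, it also observes at most $A=o(a_{k+1})=o(n)$ averages. It suffices to show that it succeeds with probability $o(1)$.

Define its plan as in Step 1 above. Let $\mathcal T$ record the averages in the plan and their values; if $k=d$, let it record all averages. Then $\mathcal T$ determines the planned cells, and success requires one of them to hold a point.

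Each value of $\mathcal T$ prescribes counts at specified levels, separately for each input. Given $\mathcal T$, the coordinates of any one point are therefore independent. By symmetry, an observed level with count $u$ has probability $u/m$, and an unobserved level has probability at most $1/(n-A)\le2/n$.

Put $r=\lceil1/\varepsilon\rceil$. Whp all counts are at most $r$, because $dn\lambda^{r+1}\to0$. Suppose the counts in $\mathcal T$ are at most $r$. A cell with exactly $j\le k$ observed coordinates then holds a point with conditional probability at most
$$m(r/m)^j(2/n)^{d-j}=O(1/b_j)=O(1/b_k).$$
Such planned cells contribute $O(B/b_k)=o(1)$ in total. This settles the case $k=d$.

For $k<d$, let $Y$ be the sum of the counts in $\mathcal T$. Each new count has conditional mean at most $2\lambda$, so $EY\le2\lambda A=o(\lambda a_{k+1})$. Given $\mathcal T$, the probability that some point has more than $k$ observed coordinates is at most
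$$2^dm\,(Y/m)^{k+1}=2^d\Big(\frac Y{\lambda a_{k+1}}\Big)^{k+1}.$$
This tends to zero in probability. Hence $W\le1/L+o(1)$ for every $L$. $\square$

### A.6 Proof of Corollary 1

In case (c), Lemma 2 gives $m/D_K\le N\le m/D_{K-1}$. Theorem 1 therefore gives $N=n^{e(\theta)+o(1)}$, where $e(\theta)$ equals $1-\theta/2$ on $(0,\frac23]$, $\theta$ on $[\frac23,1]$, and $2-\theta$ on $[1,2)$. Comparing $e(\theta)$ with $\gamma$ proves part 1.

For part 2, cases (a) to (c) with $m\ge n^{2/3}$ give $N=O(m)=o(n/\ln n)$. In case (d), put $\rho=\kappa/\lambda$ and $\varphi(\rho)=\rho\ln\rho-\rho+1$. Then $\lambda\varphi(\rho)=\frac12\ln n$, so
$$N=\frac{2n}{\ln n}\cdot\frac{\varphi(\rho)}{\rho^2}.$$
The derivative of $\varphi(\rho)/\rho^2$ is $(2\rho-2-\rho\ln\rho)/\rho^3$. It is positive on $(1,\rho_*)$ and negative beyond $\rho_*$. Finally $\varphi(\rho_*)=\rho_*-1$, which gives both the maximum and its location. $\square$

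### A.7 Proof of (1) and Corollary 2

Trying cells until one is good costs at most $c_l/p$ in expectation. Conversely, each of the first $O(1/p)$ trials succeeds with conditional probability $(1+o(1))p$, because $m\to\infty$. The reductions of Step 1 in A.4, with $C=c_l/p$, now give (7) and hence (1).

If $m\ll n\ln n$, then $N\ll n^2/m$. This is immediate in cases (a) to (c). In case (d), $N=n^2/(m\rho^2)$ and $\rho\to\infty$. Choose $c$ with $N\ll1/c\ll n^2/m$. Part 1 follows from Theorem 1, equation (1) and Section 3.2.

Part 2 holds because $C$ in case (d) does not depend on $c_a$, and that case allows $c_a=0$. $\square$

## References

Alweiss, R., C. Ben Hamida, X. He and A. Moreira (2019). On the subgraph query problem. arXiv:1911.04413.

Auster, S. and Y.-K. Che (2026). Pandora's box reopened: Robust search and choice overload. arXiv:2512.21192.

Beretta, L., D. Chakrabarty and C. Seshadhri (2025). Faster estimation of the average degree of a graph using random edges and structural queries. arXiv:2507.06925.

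Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. *Annals of Probability* 8, 745–764.

Eden, T. and W. Rosenbaum (2017). On sampling edges almost uniformly. arXiv:1706.09748.

Ferber, A., M. Krivelevich, B. Sudakov and P. Vieira (2017). Finding paths in sparse random graphs requires many queries. *Random Structures & Algorithms* 50, 71–85.

Gao, P. and Y. Ohapkin (2020). Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity. arXiv:2007.02216.

Ghosh, S. Multidimensional and selective learning. Working paper.

Greminger, R. (2019). Optimal search and discovery. arXiv:1911.07773.

Hanna, R., S. Mullainathan and J. Schwartzstein (2014). Learning through noticing: Theory and evidence from a field experiment. *Quarterly Journal of Economics* 129, 1311–1353.

Kupfer, R. and N. Nisan (2022). Finding a hidden edge. arXiv:2207.02344.

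Laajaj, R. and K. Macours (2024). The complexity of multidimensional learning in agriculture. CEPR Discussion Paper 19009.

McKay, B. D. (1981). Subgraphs of random graphs with specified degrees. *Congressus Numerantium* 33, 213–223.

Phatarfod, R. M. and A. Sudbury (1994). The use of a square array scheme in blood testing. *Statistics in Medicine* 13, 2337–2343.

Schwartzstein, J. (2014). Selective attention and learning. *Journal of the European Economic Association* 12, 1423–1452.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica* 47, 641–654.

Zhang, Y. (2026). Nested search. arXiv:2602.03720.
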